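\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}[1]{\mathbf{#1}}

\begin{document}

\title{On Hardness of Joint $w$-Optimization over Several Steps of the Split Covariance Intersection Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of the split covariance intersection filter (split CIF) contains a weight $w$, and minimizing the determinant of the fused covariance over this weight is known to be a convex problem. This note shows that convexity ends after one step. We fuse full-state estimates with positive definite dependent parts in a given order, and choose the $N$ weights jointly to minimize the final determinant. Even for a constant scalar state, the objective can be non-convex for $N=2$, a sublevel set can have $2^{N-1}$ connected components, and minimization is NP-hard when $N$ is part of the input. When the state dimension $n$ is also part of the input, there is a constant $c_0>1$ such that no polynomial-time algorithm comes within a factor $c_0^n$ of the optimum, unless P${}={}$NP. This is tight up to the base: for every $c>(1+\sqrt5)/2$, one convex problem yields weights within a factor $c^n$, for any $N$, also under invertible linear dynamics with independent process noise.
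\end{abstract}

\section{Introduction}

The split covariance intersection filter (split CIF) \cite{Julier2001}, \cite{Li2013} fuses estimates whose errors consist of an independent part and a part with unknown correlation. Each fusion requires a weight $w$. The note \cite{Li2021} proves that the log-determinant of the fused covariance is convex in $w$. Its author has since proved that the fourth derivative is non-negative too, which gives a Newton-type method with guaranteed convergence \cite{Li2026a}, and has conjectured the same for all even orders \cite{Li2026b}. The papers \cite{Cros2023}, \cite{Cros2025} show that the best weight gives the optimal conservative linear fusion of two estimates. All these results concern one fusion.

A filter performs many fusions, and the best weight for one step need not be good for later steps, as \cite{Ajgl2014} shows for covariance intersection. This suggests optimizing the weights jointly. For covariance intersection of a constant state, doing so causes no difficulty: sequential fusion \cite{Deng2012}, \cite{Hu2021} is batch fusion with product weights, so the joint problem is convex after a change of variables.

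This note proves that the result of \cite{Li2021} has no such extension. For the split CIF, the joint problem can have exponentially many separate local minima and is NP-hard, already for a constant scalar state (Section~\ref{sec:scalar}). When the dimension $n$ grows, even a factor $c_0^n$ cannot be guaranteed in polynomial time unless P${}={}$NP (Section~\ref{sec:apx}). A factor $1.62^n$ can be guaranteed, whatever the number of steps (Section~\ref{sec:golden}). Hardness is known for sensor selection in Kalman filtering \cite{Zhang2017}, where discrete choices are part of the problem statement. Here the variables range over a cube, and the filter equations themselves create the discrete choices. We know of no earlier complexity lower bound for the weights of the split CIF.

\section{The joint $w$-optimization problem} \label{sec:problem}

Matrices are real and $n\times n$, and inequalities between symmetric matrices are in the positive semi-definite sense. There are $N+1$ input estimates. Input $k\in\{0,\dots,N\}$ has dependent covariance $\m A_k>0$ and independent covariance $\m B_k\ge0$. Before fusion $k$, the state evolves with an invertible transition matrix $\m F_k$ and independent process noise of covariance $\m Q_k\ge0$. We call the data \textit{static} if all $\m F_k=\m I$ and $\m Q_k=0$. Our lower bounds use only static data.

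The filter keeps a covariance $\m P_k=\m D_k+\m R_k$, split into a dependent and an independent part. It starts from $(\m D_0,\m R_0)=(\m A_0,\m B_0)$. For $k=1,\dots,N$, with $v_k=1-w_k$, it computes
\begin{align} \label{eq:filter}
\m D_k^-&=\m F_k\m D_{k-1}\m F_k^T,\quad \m R_k^-=\m F_k\m R_{k-1}\m F_k^T+\m Q_k \nonumber\\
\m M_k&=\m D_k^-/w_k+\m R_k^-,\quad \m C_k=\m A_k/v_k+\m B_k \nonumber\\
\m P_k&=(\m M_k^{-1}+\m C_k^{-1})^{-1} \nonumber\\
\m R_k&=\m P_k(\m M_k^{-1}\m R_k^-\m M_k^{-1}+\m C_k^{-1}\m B_k\m C_k^{-1})\m P_k \nonumber\\
\m D_k&=\m P_k-\m R_k
\end{align}
The last four lines are the fusion rule of \cite{Li2013}. The recursion extends continuously to $w\in[0,1]^N$: the value $w_k=1$ ignores input $k$, and $w_k=0$ replaces the running estimate by it. The \textit{joint $w$-optimization problem} is
\begin{equation} \label{eq:joint}
\min_{w\in[0,1]^N}\det(\m P_N(w))
\end{equation}
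For $N=1$ it is the problem of \cite{Li2021}. All data are known in advance, and in complexity statements they are rational.

Minimizing $\det\m P_k$ step by step does not solve (\ref{eq:joint}), even approximately. Take static data with $n=2$, all $\m B_k=0$, $\m A_0=\m I$, and $\m A_k=\mathrm{diag}(t,t^{-k})$ for $k\ge1$. Let $t\to\infty$. By induction, at step $k$ the function $t^{-k}\det\m P_k^{-1}$ tends uniformly to $2^{1-k}w_k(1-w_k)$, so the chosen weight tends to $1/2$. Hence $t^N\det\m P_N\to2^{N+1}$, whereas $w=(1,\dots,1,1/2)$ gives the limit $4$.

Define the product weights
\begin{equation*}
\pi_k=\prod_{j>k}w_j,\quad \omega_0=\pi_0,\quad \omega_k=\pi_k-\pi_{k-1}=v_k\pi_k
\end{equation*}
Then $\omega$ lies in the simplex $\Delta=\{\omega\ge0:\sum_k\omega_k=1\}$. Conversely, each $\omega\in\Delta$ with $\omega_0>0$ determines $w$ through $\pi_k=\sum_{j\le k}\omega_j$ and $w_k=\pi_{k-1}/\pi_k$.

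For $w\in(0,1)^N$, put $\m X_k=\m D_k/\pi_k$ and $\m X_k^-=\m F_k\m X_{k-1}\m F_k^T$. With the gains $\m K_k=\m P_k\m C_k^{-1}$ and $\m G_k=\m I-\m K_k=\m P_k\m M_k^{-1}$, the recursion (\ref{eq:filter}) gives
\begin{align} \label{eq:joseph}
\m X_k&=\m G_k\m X_k^-\m G_k^T+\m K_k(\m A_k/\omega_k)\m K_k^T \nonumber\\
\m R_k&=\m G_k\m R_k^-\m G_k^T+\m K_k\m B_k\m K_k^T
\end{align}
We compare the filter with the Kalman recursion defined by $\bar{\m P}_0=\m A_0/\omega_0+\m B_0$ and
\begin{equation} \label{eq:relax}
\bar{\m P}_k^{-1}=(\m F_k\bar{\m P}_{k-1}\m F_k^T+\m Q_k)^{-1}+(\m A_k/\omega_k+\m B_k)^{-1}
\end{equation}
On the boundary of $\Delta$, the matrices $\bar{\m P}_k^{-1}$ take their limit values. For static data, $\bar{\m P}_N^{-1}=\sum_k(\m A_k/\omega_k+\m B_k)^{-1}$ is the batch rule of split covariance intersection, see \cite{Cros2025}. The next lemma uses only standard properties of parallel sums \cite{Anderson1969}.

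\begin{lemma} \label{lm:relax}
We have $\m P_N(w)\ge\bar{\m P}_N(\omega)$, and $\ln\det\bar{\m P}_N$ is convex on $\Delta$.
\end{lemma}

\begin{proof}
By continuity it suffices to treat interior points. For $\m M,\m C>0$ and $\m G+\m K=\m I$, completing the square gives $\m G\m M\m G^T+\m K\m C\m K^T\ge(\m M^{-1}+\m C^{-1})^{-1}$. Adding the two lines of (\ref{eq:joseph}), we get $\m X_k+\m R_k\ge\bar{\m P}_k$ by induction. As $\pi_N=1$, we have $\m X_N+\m R_N=\m P_N$.

For $\m Y>0$ and any vector $x$,
\begin{equation*}
x^T(\m F\m Y^{-1}\m F^T+\m Q)^{-1}x=\min_{\m Fa+\m Q^{1/2}b=x}(a^T\m Ya+b^Tb)
\end{equation*}
So the matrix on the left is non-decreasing and concave in $\m Y$. This applies to both terms of (\ref{eq:relax}), the second with $\m Y=\omega_k\m A_k^{-1}$. By induction $\bar{\m P}_N^{-1}$ is concave in $\omega$. Finally, $-\ln\det$ is convex and decreasing.
\end{proof}

\section{Non-convexity and hardness for a scalar state} \label{sec:scalar}

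In this section the data are static and $n=1$, and we drop the bold type. We prove the following.

\begin{theorem} \label{th:scalar}
For static scalar data:

(i) For every $N\ge2$ there is an instance in which a sublevel set of $P_N$ on $[0,1]^N$ has at least $2^{N-1}$ connected components.

(ii) Given the data, with $N$ arbitrary, and a rational number $\theta$, it is NP-hard to decide whether $\min_wP_N(w)\le\theta$.
\end{theorem}

Convex functions have connected sublevel sets. So by (i), no continuous reparametrization of the cube and no increasing transformation of the objective makes (\ref{eq:joint}) convex. We begin by eliminating the last weight.

\begin{lemma} \label{lm:last}
Write $P=P_{N-1}$, $T=A_N+B_N$ and $c=\sqrt{D_{N-1}A_N}$. If $c<\min(P,T)$, then
\begin{equation*}
\min_{w_N}P_N=\frac{PT-c^2}{P+T-2c}
\end{equation*}
\end{lemma}

\begin{proof}
For $w_N\in(0,1)$, $P_N$ is the minimum of $(1-K)^2M_N+K^2C_N$ over $K\in[0,1]$. Take the infimum over $w_N$ first. Since $\inf_w(a^2/w+b^2/(1-w))=(a+b)^2$ for $a,b\ge0$, this leaves $(1-K)^2P+2K(1-K)c+K^2T$. Its minimizer $K=(P-c)/(P+T-2c)$ lies in $(0,1)$ and gives the stated value.
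\end{proof}

A small example shows the effect. Fuse the inputs $(A_k,B_k)=(1,10)$, $(1,10)$, $(25/16,0)$. For $w_1=0,1/2,1$ we have $D_1=1$ and $P_1=11,6,11$. By Lemma~\ref{lm:last}, the best values of $P_2$ are $250/161$, $125/81$, $250/161$, all below $25/16$. For $w_1=1/10$ and $w_1=9/10$ we have $D_1=85/49>25/16$, so $1/P_2\le w_2/D_1+v_2/A_2\le16/25$ for every $w_2$. Thus two fusions already produce three separate valleys. The general construction gives two valleys to each of many weak inputs and controls how they interact.

\subsection{Expansion for weak inputs}

Let $m=N-1$, $(A_0,B_0)=(1,3)$ and $(A_N,B_N)=(1/4,2)$. Describe the running estimate by $z=(P,D)$, so that $z_0=(4,1)$. For $z_m$ near $z_0$, Lemma~\ref{lm:last} gives $\min_{w_N}P_N=\Phi(z_m)$, where
\begin{equation*}
\Phi(P,D)=\frac{9P-D}{4P+9-4\sqrt D}
\end{equation*}
Direct expansion gives
\begin{equation} \label{eq:Phi}
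\Phi(4+p,1+d)-\frac53=\frac{7(p+d)-\frac52d^2+O(|d|^3)}{63+O(|p|+|d|)}
\end{equation}

For $1\le j\le m$, write $B_j=1/y_j$ and $\sigma_j=v_j/(v_j+A_jy_j)\in[0,1)$. Step $j$ depends only on the vector
\begin{equation} \label{eq:h}
h_j=\Big(v_j,\frac1{C_j},\frac{B_j}{C_j^2}\Big)=y_j\Big(\frac{A_j\sigma_j}{1-\sigma_j},\sigma_j,\sigma_j^2\Big)
\end{equation}
Indeed $z_j=\Gamma(z_{j-1},h_j)$, where for $h=(v,\eta,\zeta)$ the point $\Gamma(z,h)=(P',D')$ is given by $M=P+Dv/(1-v)$ and
\begin{equation} \label{eq:Gamma}
P'=\frac{M}{1+\eta M},\qquad P'-D'=\frac{P-D+\zeta M^2}{(1+\eta M)^2}
\end{equation}
The map $\Gamma$ is smooth near $(z_0,0)$, and $\Gamma(z,0)=z$. Its part linear in $h$ is
\begin{equation} \label{eq:field}
f_h(z)=\big(vD-\eta P^2,\ vD+(\eta-\zeta)P^2-2\eta PD\big)
\end{equation}
Let $\ell(h)$ and $q(h)$ be the linear and quadratic Taylor terms of $\Phi(\Gamma(z_0,h))$. Define the bilinear form
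\begin{equation*}
b(h,h')=\nabla(\nabla\Phi\cdot f_{h'})(z_0)\cdot f_h(z_0)
\end{equation*}
All constants in $O(\cdot)$ below are absolute. In particular they do not depend on $m$.

\begin{lemma} \label{lm:taylor}
If $s=\sum_j|h_j|$ is below a suitable absolute constant, then $|z_m-z_0|=O(s)$ and
\begin{equation*}
\Phi(z_m)=\frac53+\sum_j(\ell(h_j)+q(h_j))+\sum_{i<j}b(h_i,h_j)+O(s^3)
\end{equation*}
\end{lemma}

\begin{proof}
In a fixed neighborhood of $z_0$ we have $z_j-z_{j-1}=f_{h_j}(z_{j-1})+O(|h_j|^2)=O(|h_j|)$. By induction all $z_j$ stay in this neighborhood and $|z_j-z_0|=O(s)$. Therefore $z_{j-1}-z_0=\sum_{i<j}f_{h_i}(z_0)+O(s^2)$. Taylor's formula in $h_j$ gives
\begin{align*}
\Phi(z_j)-\Phi(z_{j-1})={}&(\nabla\Phi\cdot f_{h_j})(z_{j-1})\\
&+q(h_j)+O(|h_j|^2s)
\end{align*}
The first term on the right equals $\ell(h_j)+\sum_{i<j}b(h_i,h_j)+O(|h_j|s^2)$. Sum over $j$.
\end{proof}

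By (\ref{eq:Phi}) and (\ref{eq:field}), $\ell(h)=\frac29(v-4\eta-8\zeta)$. Put $A_j=9/2+\delta_j$ and substitute (\ref{eq:h}):
\begin{equation} \label{eq:well}
\ell(h_j)=\frac{y_j\sigma_j(1-4\sigma_j)^2}{9(1-\sigma_j)}+\frac{2\delta_jv_j}{9A_j}
\end{equation}
The first term is non-negative and vanishes exactly at $\sigma_j=0$ and $\sigma_j=1/4$. These are the two valleys. For $\delta_j=0$, the second one corresponds to $h_j=y_jh^*$ with $h^*=(3/2,1/4,1/16)$.

\begin{lemma} \label{lm:coef}
We have $q(h^*)=-23/168$ and $b(h^*,h^*)=5/84$.
\end{lemma}

\begin{proof}
Note that $f_{h^*}(z_0)=(-5/2,5/2)$. Along a curve $z_0+t(-5/2,5/2)+t^2(p_2,d_2)+O(t^3)$, formula (\ref{eq:Phi}) gives
\begin{equation} \label{eq:curve}
\Phi=\frac53+\frac{7(p_2+d_2)-125/8}{63}\,t^2+O(t^3)
\end{equation}
For the curve $\Gamma(z_0,th^*)$, formula (\ref{eq:Gamma}) gives, up to $O(t^3)$,
\begin{gather*}
M=4+\tfrac32t+\tfrac94t^2,\quad (1+\eta M)^{-1}=1-t+\tfrac58t^2\\
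P'=4-\tfrac52t+\tfrac{13}4t^2,\quad P'-D'=3-5t+\tfrac{11}2t^2
\end{gather*}
So $p_2+d_2=13/4-9/4=1$, and (\ref{eq:curve}) yields $q(h^*)$.

The number $b(h^*,h^*)$ is the second derivative of $\Phi$ at $t=0$ along the solution of $\dot z=f_{h^*}(z)$, $z(0)=z_0$. On this curve $\dot P+\dot D=3D-PD/2-P^2/16$, so $\ddot P+\ddot D=\dot D-\dot P=5$ at $t=0$. Thus $p_2+d_2=5/2$, and the coefficient of $t^2$ in (\ref{eq:curve}) is $5/168$.
\end{proof}

\subsection{Reduction from Partition}

Given positive integers $a_1,\dots,a_m$ with sum $S$, it is NP-complete to decide whether a subset has sum $S/2$ \cite{Karp1972}. Multiplying all $a_j$ by a fixed integer, we may assume that $S$ exceeds any required absolute constant. Choose
\begin{equation*}
H=S^{-6},\qquad y_j=\frac{Ha_j}{S},\qquad \delta_j=\frac94y_j-\frac{45}{112}H
\end{equation*}
These data have polynomial size, all $A_j$ are positive, and $\sum_jy_j=H$. For $x\in\{0,1\}^m$ define
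\begin{align*}
W(x)={}&\frac53+\sum_jx_j\Big(\frac{2\delta_jy_j}{27}-\frac{23y_j^2}{168}\Big)\\
&+\frac5{84}\sum_{i<j}x_ix_jy_iy_j
\end{align*}
With $Y=\sum_jx_jy_j$, our choice of $\delta_j$ turns this into $\frac53+\frac5{168}Y(Y-H)$. Hence $W(x)\le5/3$ and
\begin{equation} \label{eq:W}
W(x)=\frac53-\frac{5H^2}{672}+\frac{5H^2}{672S^2}\Big(2\sum_jx_ja_j-S\Big)^2
\end{equation}

\begin{lemma} \label{lm:round}
(a) For every $x\in\{0,1\}^m$ there are weights with all $\sigma_j=x_j/4$ and $P_N=W(x)+O(H^3)$.

(b) If $P_N(w)\le5/3+H^2$, there is $x\in\{0,1\}^m$ with all $\sigma_j=x_j/4+O(S^{-5/2})$ and $P_N(w)\ge W(x)-O(H^2S^{-5/2})$.
\end{lemma}

\begin{proof}
(a) Take $v_j=x_jA_jy_j/3$ and the best $w_N$. Then $h_j=x_jy_jh^*+O(y_jH)$. Apply Lemma~\ref{lm:taylor}, (\ref{eq:well}) and Lemma~\ref{lm:coef}.

(b) We first show that Lemma~\ref{lm:taylor} applies. By Lemma~\ref{lm:relax},
\begin{equation*}
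\frac35-H^2\le\frac1{P_N}\le\frac{\omega_0}{1+3\omega_0}+\frac{4\omega_N}{1+8\omega_N}+H
\end{equation*}
This gives $\omega_0\ge3/5-4/9-2H\ge1/7$. Both fractions on the right are concave and have slope $4/25$ at $1/2$. Bounding them by their tangents there, their sum is at most $\frac35-\frac4{25}\sum_{j=1}^m\omega_j$. Hence $\sum_{j=1}^m\omega_j=O(H)$. As $v_j=\omega_j/\pi_j\le7\omega_j$, we obtain $s=O(H)$.

Now $\Phi(z_m)\le P_N\le5/3+H^2$. In Lemma~\ref{lm:taylor}, the quadratic terms and the second terms of (\ref{eq:well}) add up to $O(H^2)$. So the non-negative first terms of (\ref{eq:well}) also add up to $O(H^2)$. Since $y_j\ge H/S$,
\begin{equation*}
\sigma_j(1-4\sigma_j)^2=O(HS)=O(S^{-5})
\end{equation*}
This gives $x$, and then $h_j=x_jy_jh^*+O(y_jS^{-5/2})$. Substitute this in Lemma~\ref{lm:taylor} and drop the first terms of (\ref{eq:well}).
\end{proof}

By (b), the map $w\mapsto x$ is locally constant on the set $\{P_N\le5/3+H^2\}$. By (a), it takes all $2^m$ values there. This proves (i). For (ii), take
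\begin{equation*}
\theta=\frac53-\frac{5H^2}{672}+\frac{5H^2}{1344S^2}
\end{equation*}
The square in (\ref{eq:W}) is $0$ if $x$ describes a subset of sum $S/2$, and at least $1$ otherwise. Both error terms in Lemma~\ref{lm:round} are $o(H^2/S^2)$ as $S\to\infty$. So for large $S$, we have $\min_wP_N\le\theta$ exactly when such a subset exists. This completes the proof of Theorem~\ref{th:scalar}.

\section{Hardness of approximation} \label{sec:apx}

The gap in the preceding reduction can be exponentially small in the input length, so it says nothing about approximate solutions. For vector states we obtain a constant gap per dimension. A \textit{$c^n$-approximation} is an algorithm that always returns weights for which $\det\m P_N$ is at most $c^n$ times the minimum (\ref{eq:joint}). Both $n$ and $N$ are part of its input.

\begin{theorem} \label{th:apx}
There is an absolute constant $c_0>1$ such that, unless P${}={}$NP, problem (\ref{eq:joint}) has no polynomial-time $c_0^n$-approximation, even for static diagonal data.
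\end{theorem}

We use the following result \cite{Alimonti2000}. There is $\rho>0$ such that, unless P${}={}$NP, no polynomial-time algorithm finds in every cubic graph an independent set of size at least $(1-\rho)\alpha$, where $\alpha$ is the largest size of such a set.

Let $\epsilon$ be a small constant with $1/\epsilon$ an integer. Constants in $O(\cdot)$ do not depend on $\epsilon$. Take a cubic graph on the vertices $1,\dots,m$. We may assume $m\ge1/\epsilon$. Put
\begin{equation*}
N=m+1,\qquad L=m/\epsilon^4,\qquad \mu=\epsilon/L
\end{equation*}
so that $N\mu\le2\epsilon^5$. With diagonal data, (\ref{eq:filter}) separates into scalar filters that share the weights. We use $n=L+5m/2\le2L$ coordinates, with the following pairs $(A_k,B_k)$.
\begin{itemize}
\item In each of $L$ \textit{price} coordinates, input $N$ is $(1,0)$.
\item In the coordinate of \textit{vertex} $j$, input $0$ is $(\mu,1)$ and input $j$ is $(5/(2L),0)$.
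\item In the coordinate of \textit{edge} $\{j,k\}$, inputs $0$, $j$ and $k$ are $(\mu,1)$.
\end{itemize}
All other inputs are $(\mu,1/\mu)$ and are called \textit{blank}. The price and vertex coordinates will charge a fixed cost $\gamma=1+\ln(5/2)$ for using a vertex input, and the edge coordinates will reward its use. Accordingly, for a vertex set $J$ define
\begin{equation*}
\Lambda(J)=\gamma|J|-\sum_{\text{edges }e}\ln(1+|e\cap J|)
\end{equation*}
Note that $\ln6<\gamma<\ln7$.

\begin{lemma} \label{lm:complete}
For every $J$ there are weights with $\ln\det\m P_N\le\Lambda(J)+O(\epsilon m)$.
\end{lemma}

\begin{proof}
Take $\omega_k=1/L$ for $k\in J\cup\{0\}$, $\omega_k=0$ for the other vertices, and $\omega_N=1-(|J|+1)/L$. In a price coordinate $P_N\le1/\omega_N$, so these coordinates contribute at most $|J|+O(\epsilon m)$ in total.

In the coordinate of a vertex $j\in J$, the bounds $P_j\le A_j/v_j$ and $P_k\le P_{k-1}/w_k$ give $P_N\le A_j/\omega_j=5/2$.

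Consider any remaining coordinate. Inputs with $\omega_k=0$ are ignored. The others satisfy $A_k/\omega_k\le\epsilon$, so $X_k\le\epsilon$ for all $k$ by (\ref{eq:joseph}). Hence
\begin{equation*}
M_k=P_{k-1}+\omega_kX_{k-1}\le P_{k-1}+\epsilon\omega_k
\end{equation*}
Also $P_0\le1+\epsilon$, and $C_k\le1+\epsilon$ for each later non-blank input that is used. The map $M\mapsto(1/M+1/C)^{-1}$ is increasing, $1$-Lipschitz, and at most $M$. By induction $P_N\le(1+\epsilon)/r+\epsilon$, where $r$ counts the non-blank inputs used, including input $0$. We have $r=1$ for a vertex outside $J$ and $r=1+|e\cap J|$ for an edge $e$. Add the logarithms.
\end{proof}

\begin{lemma} \label{lm:sound}
Suppose that $\ln\det\m P_N(w)<m$, and let $J$ be the set of vertices $j$ with $v_j>\epsilon\mu$. Then $\ln\det\m P_N(w)\ge\Lambda(J)-O(\epsilon m)$.
\end{lemma}

\begin{proof}
Moving the weights equal to $0$ or $1$ slightly inward does not change $J$, so by continuity we may assume $w\in(0,1)^N$. Put $\beta=w_N$ and $\xi_j=L\omega_j$. Then $\sum_{j=1}^m\xi_j\le L\beta$, and $\pi_j\le\beta$ for $j\le m$. In every coordinate,
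\begin{equation} \label{eq:info}
1/P_k\le1/P_{k-1}+\min(v_k/A_k,1/B_k)
\end{equation}
Summing this over $k$ gives
\begin{equation} \label{eq:three}
\frac1{P_N}\le
\begin{cases}
1-\beta+N\mu&\text{price coordinate}\\
1+2\epsilon&\text{vertex outside }J\\
1+|e\cap J|+3\epsilon&\text{edge }e
\end{cases}
\end{equation}
In particular, the price coordinates contribute at least $L\beta-\epsilon N$ to $\ln\det\m P_N$. For any vertex $j$, Lemma~\ref{lm:relax} gives $1/P_N\le2+2\xi_j/5$, so $\ln P_N\ge-\ln2-\xi_j/5$. Adding all coordinates, we find $m>\frac45L\beta-O(m)$. Therefore $\beta=O(\epsilon^4)$.

We claim that in the coordinate of each vertex $j\in J$,
\begin{equation} \label{eq:charge}
\xi_j+\ln P_N\ge\gamma-O(\epsilon)
\end{equation}
Together with (\ref{eq:three}) and $L\beta\ge\sum_{j\in J}\xi_j$, this proves the lemma. Since $\gamma<\ln7$, we may assume $P_N<7$.

Let $g_k=K_k\prod_{l>k}(1-K_l)$, with $K_0=1$. These numbers are non-negative and sum to $1$. By (\ref{eq:joseph}),
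\begin{equation} \label{eq:gains}
P_N=\sum_kg_k^2(A_k/\omega_k+B_k)
\end{equation}
By the Cauchy--Schwarz inequality, the $g_k$ of the blank inputs sum to at most $\sqrt{7N\mu}\le\epsilon$. So $g_0+g_j\ge1-\epsilon$. Put $u=v_j/A_j\ge2\epsilon^2/5$. From (\ref{eq:info}) we have $M_j\ge P_{j-1}\ge1/2$, and hence
\begin{equation*}
\frac{g_j}{g_0}\ge\frac{K_j}{1-K_j}=uM_j\ge\frac u2,\qquad g_j\ge\frac{(1-\epsilon)u}{u+2}
\end{equation*}
Keeping only term $j$ in (\ref{eq:gains}) gives
\begin{equation*}
7>P_N\ge\frac{5g_j^2}{2\xi_j}=\frac{g_j^2}{u\pi_j}\ge\frac{(1-\epsilon)^2u}{(u+2)^2\beta}
\end{equation*}
If $2\epsilon^2/5\le u\le1/\epsilon$, the last expression is at least a positive constant times $\epsilon^{-2}$, which is impossible for small $\epsilon$. Thus $u>1/\epsilon$ and $g_j\ge1-3\epsilon$. Now $P_N\ge5(1-3\epsilon)^2/(2\xi_j)$ and $\xi_j-\ln\xi_j\ge1$ give (\ref{eq:charge}).
\end{proof}

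If a vertex of $J$ has a neighbor in $J$, removing it changes $\Lambda$ by at most $-\gamma+\ln(\frac32\cdot2\cdot2)<0$. Repeated removal therefore gives an independent set $J'\subseteq J$ with $\Lambda(J')\le\Lambda(J)$. For an independent set, $\Lambda(J')=-\kappa|J'|$ with $\kappa=\ln8-\gamma>0$.

Let $c_0=\exp(\epsilon^5)$, so that $n\ln c_0\le2\epsilon m$. By Lemma~\ref{lm:complete}, a $c_0^n$-approximation returns weights with
\begin{equation*}
\ln\det\m P_N\le-\kappa\alpha+O(\epsilon m)<m
\end{equation*}
By Lemma~\ref{lm:sound}, these weights yield in polynomial time an independent set of size at least $\alpha-O(\epsilon m)$. A cubic graph has $\alpha\ge m/4$, so this size is at least $(1-\rho)\alpha$ when $\epsilon$ is a small enough absolute constant. This completes the proof of Theorem~\ref{th:apx}.

\section{Approximation within the golden ratio} \label{sec:golden}

We now show that Theorem~\ref{th:apx} can be improved only in the value of $c_0$. We return to the general data of Section~\ref{sec:problem} and write $\varphi=(1+\sqrt5)/2$. The method is to solve the convex problem of Lemma~\ref{lm:relax} and then move a fixed share of the weight to input $0$.

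\begin{theorem} \label{th:golden}
Let $\omega^*\in\Delta$ and $0<\lambda\le1/\varphi$. Let $w$ be the weights determined by $\omega=\lambda\omega^*+(1-\lambda)(1,0,\dots,0)$. Then
\begin{equation} \label{eq:golden}
\m P_N(w)\le\bar{\m P}_N(\omega^*)/\lambda
\end{equation}
Consequently, for every fixed $c>\varphi$, problem (\ref{eq:joint}) has a polynomial-time $c^n$-approximation.
\end{theorem}

At step $k$, the gain of the filter minimizes $\pi_k\m X_k+\m R_k$, whereas (\ref{eq:relax}) corresponds to minimizing $\m X_k+\m R_k$. To keep this mismatch from accumulating, we use a potential whose inverse is additive under fusion. For $\m X>0$, $\m R\ge0$ and $\pi\in(0,1]$, let $\tau=2/\pi-1$, $c_\pi=1/(\pi(2-\pi))$ and
\begin{equation*}
\m U_\pi(\m X,\m R)=(\m X+\m R/\pi)(\m X+\tau\m R)^{-1}(\m X+\m R/\pi)
\end{equation*}

\begin{lemma} \label{lm:potential}
(a) With $\m P=\pi\m X+\m R$, we have
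\begin{equation*}
\m U_\pi(\m X,\m R)^{-1}=\pi\m P^{-1}+\pi(1-\pi)\m P^{-1}\m R\m P^{-1}
\end{equation*}

(b) $\m U_\pi(\m X,\m R)$ is non-increasing in $\pi$ and equals $\m X+\m R$ at $\pi=1$.

(c) For invertible $\m F$ and $\m Q\ge0$,
\begin{equation*}
\m U_\pi(\m F\m X\m F^T,\m F\m R\m F^T+\m Q)\le\m F\m U_\pi(\m X,\m R)\m F^T+c_\pi\m Q
\end{equation*}
In particular, $\m U_\pi(\m X,\m Q)\le\m X+c_\pi\m Q$.
\end{lemma}

\begin{proof}
For (a), substitute $\m X+\m R/\pi=\m P/\pi$ and $\m X+\tau\m R=(\m P+(1-\pi)\m R)/\pi$.

The map $\m U_\pi$ commutes with invertible congruences, and one congruence diagonalizes both $\m X$ and $\m R$. So it suffices to check (b) for scalars. There $1/U_\pi=2t-(X+R)t^2$ with $t=1/(X+R/\pi)$. The number $t$ is non-decreasing in $\pi$ and at most $1/(X+R)$, and on this range the quadratic is increasing.

For (c) we may take $\m F=\m I$, again by congruence. The identity
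\begin{equation*}
\m U_\pi-c_\pi\m R=\m X-\frac{c_\pi-1}{\tau}\big(\m X-\m X(\m X+\tau\m R)^{-1}\m X\big)
\end{equation*}
reduces to the scalar identity
\begin{equation*}
(X+c_\pi R)(X+\tau R)-(X+R/\pi)^2=(c_\pi-1)XR
\end{equation*}
As $c_\pi\ge1$, it shows that $\m U_\pi-c_\pi\m R$ is non-increasing in $\m R$. The last claim follows from $\m U_\pi(\m X,0)=\m X$.
\end{proof}

To prove (\ref{eq:golden}), assume by continuity that $\omega^*$ is an interior point. Since $\pi_k\ge1-\lambda$ and $\lambda^2+\lambda\le1$, we have $c_{\pi_k}\le1/(1-\lambda^2)\le1/\lambda$. As $\omega_k\ge\lambda\omega_k^*$, part (c) gives
\begin{equation} \label{eq:input}
\m U_{\pi_k}(\m A_k/\omega_k,\m B_k)\le(\m A_k/\omega_k^*+\m B_k)/\lambda
\end{equation}
Put $\m V_k=\m U_{\pi_k}(\m X_k,\m R_k)$. We show by induction that $\m V_k\le\bar{\m P}_k(\omega^*)/\lambda$. For $k=0$ this is (\ref{eq:input}). For $k\ge1$, note that
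\begin{gather*}
\m P_k=\pi_k\m X_k+\m R_k,\qquad \m M_k=\pi_k\m X_k^-+\m R_k^-\\
\m C_k=\pi_k\m A_k/\omega_k+\m B_k
\end{gather*}
By (\ref{eq:filter}), both terms in part (a) add under fusion. Hence
\begin{equation*}
\m V_k^{-1}=\m U_{\pi_k}(\m X_k^-,\m R_k^-)^{-1}+\m U_{\pi_k}(\m A_k/\omega_k,\m B_k)^{-1}
\end{equation*}
Parts (c) and (b), with $\pi_k\ge\pi_{k-1}$, and the induction hypothesis give
\begin{align*}
\m U_{\pi_k}(\m X_k^-,\m R_k^-)&\le\m F_k\m V_{k-1}\m F_k^T+\m Q_k/\lambda\\
&\le(\m F_k\bar{\m P}_{k-1}(\omega^*)\m F_k^T+\m Q_k)/\lambda
\end{align*}
With (\ref{eq:input}) and (\ref{eq:relax}), we obtain $\m V_k^{-1}\ge\lambda\bar{\m P}_k(\omega^*)^{-1}$. Since $\m V_N=\m P_N$, this proves (\ref{eq:golden}).

It remains to compute $\omega^*$. Fix rational numbers $\lambda\in(0,1/\varphi)$ and $\delta\in(0,1)$ with $\exp(\delta)/(\lambda(1-\delta))\le c$. By induction in (\ref{eq:relax}), if $\omega\ge t\omega'$ with $0<t\le1$, then $\bar{\m P}_N(\omega)\le\bar{\m P}_N(\omega')/t$. So imposing $\omega_k\ge\delta/(N+1)$ for all $k$ raises the minimum of $\det\bar{\m P}_N$ by a factor of at most $(1-\delta)^{-n}$. For the same reason, on this smaller simplex the convex function $\ln\det\bar{\m P}_N$ has Lipschitz constant at most $n(N+1)/\delta$ in the maximum norm.

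The recursion (\ref{eq:relax}) is a composition of linear fractional maps, so it can be evaluated exactly in polynomial time. The ellipsoid method \cite{GLS1988} therefore finds in polynomial time a rational $\omega^*$ that minimizes $\ln\det\bar{\m P}_N$ on the smaller simplex up to an additive error $\delta$. By (\ref{eq:golden}) and Lemma~\ref{lm:relax}, the resulting weights satisfy
\begin{equation*}
\det\m P_N(w)\le c^n\min_{\Delta}\det\bar{\m P}_N\le c^n\min_{[0,1]^N}\det\m P_N
\end{equation*}
This completes the proof of Theorem~\ref{th:golden}.

\section{Conclusion}

The convexity proved in \cite{Li2021} belongs to a single step of the split CIF. It can fail for two steps, and joint optimization of the final determinant over many steps is NP-hard even for a scalar state. If P${}\ne{}$NP, the infimum of the numbers $c$ that admit a polynomial-time $c^n$-approximation lies in $(1,\varphi]$. We do not determine it: our $c_0$ is very close to $1$, and we do not claim that $\varphi$ is optimal. We also leave open whether an approximation scheme exists in fixed dimension.

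The lower bounds concern the filter (\ref{eq:filter}), in which the order is given and each gain is determined by the current covariances and weight. A designer who may also change the gains can use the convex recursion (\ref{eq:relax}) instead. One who tunes only the weights can come within a factor $\varphi$ of its final covariance in every direction.

\end{document}
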